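# Local Tests for Coercivity and Collective Minty Solutions in Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities on closed convex subsets of reflexive Banach spaces, for quasimonotone, upper sign-continuous maps with nonempty w\*-compact values. Bianchi, Hadjisavvas and Schaible proved that a bounded solution set forces the usual strict coercivity condition, provided that the values are convex and some solution is nontrivial. We drop the first proviso and replace the second by an exact one: the condition holds if and only if the solution set is bounded and satisfies the Minty inequality collectively. For a bounded solution set, a single truncated problem decides whether this is the case. The test comes from a local-to-global principle that also applies to unbounded solution sets. We further show that solutions exist when nonstrict coercivity is imposed only on a substitute for the relative interior of the domain. For convex-valued maps with a nontrivial solution, this weaker condition is also necessary.

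**Key Words.** Variational inequalities, quasimonotone maps, coercivity conditions, Minty solutions, exceptional families of elements.

## 1 Introduction

Coercivity conditions serve to reduce a variational inequality problem (VIP) on an unbounded set to a problem on a bounded one. For pseudomonotone maps nothing is lost in this reduction. Crouzeix (Ref. 1) in finite dimensions, and Daniilidis and Hadjisavvas (Ref. 2) in reflexive spaces, showed that the usual conditions are necessary as well as sufficient for the solution set to be nonempty and bounded.

Bianchi, Hadjisavvas and Schaible (Ref. 3) took up the quasimonotone case, building on the existence theorem of Ref. 4. Their Theorem 4.1 concerns upper sign-continuous maps with convex w\*-compact values. It states that the strict coercivity condition (C1) holds if the solution set is bounded and contains a nontrivial solution, that is, a solution at which no value of the map is perpendicular to the domain. Some additional hypothesis is needed, as they show with $T(x)=-x$ on $[0,+\infty)$. Theirs is not a necessary one, and it is never satisfied in an unconstrained problem. For possibly unbounded solution sets, their necessity result for quasimonotone maps covers only the single-valued case.

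Bianchi and Pini (Ref. 5) carried results of this kind over to equilibrium problems. Weaker sufficient conditions were studied in Refs. 6-8. To our knowledge, two questions have remained open. Exactly which quasimonotone problems with a bounded solution set are coercive? And which coercivity condition is minimal for multivalued maps when the solution set may be unbounded?

We address both questions in reflexive spaces, for quasimonotone, upper sign-continuous maps with nonempty w\*-compact values. Such a map may have no Minty solution even when it is coercive. We therefore work with sets that satisfy the Minty inequality collectively. Section 2 contains the definitions.

In Section 3 we prove the local-to-global principle. If the solutions of one bounded convex truncation keep a positive distance from the discarded part of the domain, then they form a collective Minty solution on the whole domain. This yields a version of Theorem 4.1 of Ref. 3 in which the values need not be convex and the solution set need only avoid one arbitrarily thin shell.

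In Section 4 we introduce a weaker coercivity condition, (C0). It is always sufficient for solvability, and it is necessary for convex-valued maps with a nontrivial solution. In Section 5 we characterize (C1) with no restriction on trivial solutions, and show that all the coercivity conditions considered here coincide when the solution set is bounded. Section 6 applies this to exceptional families of elements.

## 2 Notation and Preliminary Results

Throughout the paper, $X$ is a real reflexive Banach space and $K\subseteq X$ is nonempty, closed and convex. For $r,\eta>0$ and nonempty $A\subseteq K$ we write
$$K_r=\{x\in K:\|x\|\le r\},\qquad K_r^-=\{x\in K:\|x\|<r\},\qquad N_\eta(A)=\{x\in K: d(x,A)\le\eta\}.$$

**Standing Assumption.** The map $T:K\rightrightarrows X^*$ has nonempty w\*-compact values and is:

(i) *quasimonotone*: for all $x,y\in K$, $x^*\in T(x)$, $y^*\in T(y)$,
$$\langle x^*,y-x\rangle>0\ \Rightarrow\ \langle y^*,y-x\rangle\ge0;$$

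(ii) *upper sign-continuous* (Ref. 9): for all $x,y\in K$, with $x_t=x+t(y-x)$,
$$\Big(\forall t\in(0,1),\ \inf_{x^*\in T(x_t)}\langle x^*,y-x\rangle\ge0\Big)\ \Rightarrow\ \sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0 .$$

Convexity of the values is assumed only where stated. We put
$$f(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle,\qquad x,y\in K.$$
For $C\subseteq K$, the solution set of the VIP on $C$ is
$$S(C)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
A point $z\in K$ is a *Minty solution* if $f(x,z)\le0$ for all $x\in K$. As in Ref. 3, $x\in K$ is a *node* if some $x^*\in T(x)$ is constant on $K$. The set of nodes is denoted by $Z$. It is contained in $S(K)$, and the points of $S(K)\setminus Z$ are the *nontrivial solutions*.

**Proposition 2.1**

(i) For each $x\in K$, the function $f(x,\cdot)$ is convex and continuous, and $f(x,x)=0$.

(ii) If $f(x,y)>0$, then $f(y,x)\le0$.

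(iii) If $f(x+t(y-x),x)\le0$ for all sufficiently small $t>0$, then $f(x,y)\ge0$.

(iv) If $C\subseteq K$ is nonempty, closed, bounded and convex, then $S(C)\ne\emptyset$.

(v) If $T$ has convex values, $C\subseteq K$ is closed and convex, and $x\in S(C)$, then a single $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\ge0$ for all $y\in C$.

Part (i) holds because $T(x)$ is bounded. Part (ii) is quasimonotonicity, and (iii) is upper sign-continuity applied to an initial piece of $[x,y]$. Parts (iv) and (v) are Propositions 2.3 and 2.1(iii) of Ref. 3; part (iv) goes back to Ref. 4. By (i) and reflexivity, $f(x,\cdot)$ attains its minimum on every nonempty, closed, bounded, convex subset of $K$.

The three conditions studied in Ref. 3 can be written as follows:

(C1) $\ \exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ with $f(x,y)<0$;

(C) $\ \exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ with $f(x,y)\le0$;

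(C') $\ \exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$.

Each of them implies the next.

Let $C\subseteq E\subseteq K$ be convex. We say that $C$ *absorbs* $E$ at $y\in C$ if, for every $w\in E$, the point $y+t(w-y)$ lies in $C$ for all small $t>0$. The following lemma is a form of Lemma 3.1 of Ref. 3; see also Ref. 10.

**Lemma 2.1** Let $C\subseteq E\subseteq K$ be convex and $z\in S(C)\setminus S(E)$. If $C$ absorbs $E$ at $y$, then $f(z,y)>0$. In particular, $C$ does not absorb $E$ at $z$.

**Proof.** Take $w\in E$ with $f(z,w)<0$. For small $t\in(0,1)$,
$$0\le f(z,y+t(w-y))\le(1-t)f(z,y)+tf(z,w).$$
Hence $f(z,y)>0$. □

**Definition 2.1** A nonempty set $A\subseteq K$ is a *collective Minty solution* if
$$\inf_{z\in A}f(x,z)\le0\qquad\text{for every }x\in K.$$

For a singleton this is the usual notion. A bounded collective Minty solution gives coercivity in a strong form.

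**Lemma 2.2** Let $A$ be a bounded collective Minty solution. Then (C) holds. Moreover, for every $x\in K\setminus S(K)$ and every $\theta>0$, there is $y\in N_\theta(A)$ with $f(x,y)<0$.

**Proof.** The minimum of $f(x,\cdot)$ on $\overline{\mathrm{co}}\,A$ is attained and nonpositive, which gives (C). If $x\notin S(K)$, take $w\in K$ with $f(x,w)<0$. Choose $t\in(0,1)$ such that $t\|w-z\|\le\theta$ for all $z\in A$. Then choose $z\in A$ with $(1-t)f(x,z)<-tf(x,w)$. The point $y=(1-t)z+tw$ has the required properties. □

## 3 A Local-to-Global Principle

Cutting-plane methods for pseudomonotone problems (see, e.g., Ref. 11) use the fact that the cut $\{y: f(u,y)\le0\}$ retains all Minty solutions. Here there may be none. We use a different property: a slightly relaxed cut creates no new solutions.

**Lemma 3.1** Let $E\subseteq K$ be convex, $u\in E$, $\varepsilon>0$, and
$$E'=\{y\in E: f(u,y)\le\varepsilon\}.$$
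Then $S(E')\subseteq S(E)$. If $E$ is also closed and bounded, there exists $z\in S(E)$ with $f(u,z)\le\varepsilon$.

**Proof.** By convexity of $f(u,\cdot)$, the set $E'$ absorbs $E$ at every $y\in E$ with $f(u,y)<\varepsilon$, and in particular at $u$. Suppose that $z\in S(E')\setminus S(E)$. Lemma 2.1 gives both $f(u,z)=\varepsilon>0$ and $f(z,u)>0$, contrary to quasimonotonicity. The last assertion follows from Proposition 2.1(iv) applied to $E'$. □

In the next theorem, the hypothesis involves only the values of $T$ on $C$, while the conclusion concerns all of $K$.

**Theorem 3.1** Let $C\subseteq K$ be nonempty, closed, bounded and convex. Suppose that $N_\eta(S(C))\subseteq C$ for some $\eta>0$. Then $S(C)=S(K)\cap C$, and this set is a collective Minty solution. In particular, (C) holds.

**Proof.** The set $C$ absorbs $K$ at each point of $S(C)$, so the equality follows from Lemma 2.1. Suppose that for some $x\in K$ the function $g=f(x,\cdot)$ satisfies
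$$\inf_{S(C)}g>0 .$$
Choose $\kappa\in(0,1)$ with $\kappa\|x-z\|\le\eta$ for all $z\in C$. Fix $\alpha,\beta$ with $1-\kappa<\alpha<\beta<1$.

Call a nonempty closed convex set $E$ *admissible* if $S(E)\subseteq S(C)$ and $E=C\cap F$ for some convex set $F\subseteq K$ containing $x$. The set $C$ is admissible. For admissible $E$ put
$$\sigma(E)=\inf_{S(E)}g\in(0,+\infty),\qquad m(E)=\min_E g .$$
If $z\in S(E)$, then $(1-\kappa)z+\kappa x$ belongs to $N_\eta(S(C))\subseteq C$ and to $F$, hence to $E$. Since $g$ is convex and $g(x)=0$, we obtain
$$m(E)\le(1-\kappa)\,\sigma(E). \tag{1}$$

We claim that every admissible $E$ contains an admissible $E'$ with
$$m(E')\ge\alpha\,\sigma(E). \tag{2}$$
Write $\sigma=\sigma(E)$ and set
$$P=\{y\in E: g(y)\le\alpha\sigma\},\qquad Q=\{y\in E: g(y)\le\beta\sigma\}.$$
These sets are closed, bounded and convex, and they are nonempty by (1). Take $u\in S(Q)$. As $g(u)<\sigma$, we have $u\notin S(E)$. The set $Q$ absorbs $E$ wherever $g<\beta\sigma$, so Lemma 2.1 gives
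$$f(u,y)>0\qquad\text{for all }y\in E\text{ with }g(y)<\beta\sigma. \tag{3}$$

Since $f(u,u)=0$, relation (3) forces $f(x,u)=g(u)=\beta\sigma>0$. By quasimonotonicity,
$$f(u,x)\le0. \tag{4}$$
Also by (3), we may choose $\varepsilon$ with $0<\varepsilon<\min_P f(u,\cdot)$. Define
$$F'=\{y\in F: f(u,y)\le\varepsilon\},\qquad E'=C\cap F'=\{y\in E: f(u,y)\le\varepsilon\}.$$
The set $E'$ is closed and convex and contains $u$. By (4), $x\in F'$. By Lemma 3.1, $S(E')\subseteq S(E)$. Thus $E'$ is admissible. It does not meet $P$, which proves (2).

Starting from $E_0=C$, we obtain admissible sets $E_0\supseteq E_1\supseteq\cdots$ with
$$(1-\kappa)\,\sigma(E_{k+1})\ge m(E_{k+1})\ge\alpha\,\sigma(E_k).$$
Since $\alpha>1-\kappa$, both $\sigma(E_k)$ and $m(E_k)$ tend to $+\infty$. But the weakly compact sets $E_k$ have a common point $\bar y$, and $m(E_k)\le g(\bar y)$ for all $k$. This is a contradiction. □

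To bring in nontrivial solutions, we use the segment argument from the proof of Theorem 4.1 of Ref. 3. The version below avoids the minimax theorem and therefore needs no convexity of the values.

**Lemma 3.2** Let $x_0\in S(K)\setminus Z$ and $u\in K$. Let $U$ be a relatively open subset of $K$ such that $f(y,u)\le0$ for all $y\in U$. Then $[x_0,u]\cap U\subseteq S(K)$.

**Proof.** Suppose that $z\in[x_0,u]\cap U$ is not a solution. Since $f(x_0,\cdot)\ge0$, the set
$$L=\{y\in K: f(x_0,y)=0\}$$
is convex. For $y\in U\setminus L$ we have $f(y,x_0)\le0$ and $f(y,u)\le0$, hence $f(y,z)\le0$.

The set $V=\{w\in K: f(z,w)<0\}$ is nonempty and relatively open in $K$. Let $w\in V$. By Proposition 2.1(iii), $f(z+t(w-z),z)>0$ for arbitrarily small $t>0$. For small $t$ these points lie in $U$, hence in $L$. Two of them suffice to show that $w\in\operatorname{aff}L$. Thus $V\subseteq\operatorname{aff}L$. Every segment from a point of $V$ to a point of $K$ has an initial piece in $V$, so $K\subseteq\operatorname{aff}L$.

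Given a finite set $F\subseteq K$, choose a nonempty finite set $G\subseteq L$ with $F\subseteq\operatorname{aff}G$. The barycenter $b$ of $G$ belongs to $L$, so some $x^*\in T(x_0)$ satisfies $\langle x^*,b-x_0\rangle=0$. The numbers $\langle x^*,y-x_0\rangle$, $y\in G$, are nonpositive and have mean zero, so they all vanish. Hence $\langle x^*,y-x_0\rangle=0$ for all $y\in F$. By w\*-compactness of $T(x_0)$, a single $x^*\in T(x_0)$ satisfies this for all $y\in K$. Thus $x_0\in Z$, a contradiction. □

**Theorem 3.2** Let $D\subseteq K$ be nonempty, closed, bounded and convex, and let $\eta>0$. Suppose that the shell $N_\eta(D)\setminus D$ contains no point of $S(K)$. Put $A=S(K)\cap D$. The following statements are equivalent:

(a) for every $x\in K$ with $d(x,D)=\eta$, there is $y\in K$ with $d(y,D)<\eta$ and $f(x,y)\le0$;

(b) $A$ is a collective Minty solution;

(c) $A\ne\emptyset$, and for every $x\in K\setminus S(K)$ and every $\theta>0$ there is $y\in N_\theta(A)$ with $f(x,y)<0$.

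They hold whenever $D$ contains a nontrivial solution.

**Proof.** Assume (a), put $C=N_\eta(D)$, and let $z\in S(C)$. If $z\notin S(K)$, Lemma 2.1 gives $d(z,D)=\eta$ and $f(z,y)>0$ for all $y\in K$ with $d(y,D)<\eta$. This contradicts (a). So $z\in S(K)$, and $z\in D$ by the hypothesis on the shell. Hence $S(C)=A$ and $N_\eta(S(C))\subseteq C$. Theorem 3.1 gives (b).

Lemma 2.2 shows that (b) implies (c). Taking $\theta<\eta$ in (c) gives (a).

Finally, let $x_0\in D$ be a nontrivial solution, and suppose that (a) fails at a point $u$. Then $f(u,y)>0$, and so $f(y,u)\le0$, for all $y$ in $U=\{y\in K: d(y,D)<\eta\}$. The segment $[x_0,u]$ contains a point at distance $\eta/2$ from $D$. By Lemma 3.2 this point is a solution, contrary to the hypothesis. □

**Remark 3.1** The hypothesis on the shell cannot be omitted. Take $K=[0,+\infty)$, $T(x)=-\max\{x-2,0\}$, $D=\{0\}$ and $\eta=1$. Then (a) holds, but (b) fails because $f(3,0)>0$.

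## 4 Coercivity Conditions for Possibly Unbounded Solution Sets

For single-valued hemicontinuous maps, a nontrivial solution implies (C) (Ref. 3, Proposition 3.1). For multivalued maps this is false; see Example 4.1 below. The remedy is to impose (C) on only part of $K$.

Fix $a\in K$ and put
$$I_s=(1-s)K+sa\quad(0<s<1),\qquad I(a)=\bigcup_{0<s<1}I_s .$$
Each $I_s$ is closed and convex and contains $a$, and $I(a)$ is dense in $K$. Convexity of $K$ gives
$$I_\sigma\subseteq I_s\quad(s\le\sigma),\qquad tI_\sigma+(1-t)K\subseteq I_{t\sigma}\quad(0<t\le1). \tag{5}$$
We introduce the condition

(C0) $\ \exists a\in K,\ \exists n\in\mathbb N:\ \forall x\in I(a)\setminus K_n,\ \exists y\in K_n$ with $f(x,y)\le0$.

In finite dimensions $I(a)\supseteq\operatorname{ri}K$, with equality when $a\in\operatorname{ri}K$. So in that case (C0) says exactly that (C) holds on the relative interior. In general, no interior point is needed. Dense subsets of $K$ were used earlier, for a different purpose, in the existence results of Refs. 12 and 13.

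We also consider the recession condition under which Cotrina and García prove existence (Ref. 8, Proposition 5.3; see also Refs. 6, 7). It is implied by (C').

(C3) Whenever $x_k\in K$, $\|x_k\|\to\infty$, and $x_k/\|x_k\|$ converges weakly to some $d$ with $y+d\in K$ and $f(y,y+d)\le0$ for all $y\in K$, there exist, for large $k$, points $u_k\in K$ with $\|u_k\|<\|x_k\|$ and $f(x_k,u_k)\le0$.

**Theorem 4.1** If (C0) or (C3) holds, then $S(K)$ is nonempty and is a collective Minty solution.

**Proof.** Fix $x\in K$ and $\varepsilon>0$. We must find $z\in S(K)$ with $f(x,z)\le\varepsilon$.

Assume (C3). By Lemma 3.1, it suffices to show that $S(K_r)\subseteq S(K)$ for all large $r$. Otherwise there are $r_k\to\infty$ and $x_k\in S(K_{r_k})\setminus S(K)$. By Lemma 2.1, $\|x_k\|=r_k$ and
$$f(x_k,y)>0\qquad\text{for all } y\in K_{r_k}^-. \tag{6}$$
We may assume that $x_k/r_k$ converges weakly to some $d$. For each $y\in K$, relation (6) gives $f(y,x_k)\le0$ for large $k$. The closed convex set $\{w\in K: f(y,w)\le0\}$ then contains $y+(x_k-y)/r_k$ for large $k$, and hence contains $y+d$. Now (C3) contradicts (6).

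Assume (C0), and enlarge $n$ so that $a,x\in K_n$. For $s\in(0,1)$ let
$$C_s=\operatorname{co}\big(\{x\}\cup(I_s\cap K_{n+1})\big).$$
This is a weakly compact convex subset of $K_{n+1}$. By (5), it is contained in $I(a)\cup\{x\}$. Lemma 3.1 gives $z_s\in S(C_s)$ with $f(x,z_s)\le\varepsilon$. If some $z_s$ belongs to $S(K)$, we are done. Suppose that none does.

There are points $y_s\in K_n$ with $f(z_s,y_s)\le0$: take $y_s=z_s$ if $z_s\in K_n$, and use (C0) otherwise. Let $w\in I(a)$, say $w\in I_\sigma$, and choose $\theta\in(0,1)$ with $\theta\|w\|<1$. The point
$$p_s=\theta w+(1-\theta)y_s$$
lies in $I_{\theta\sigma}$ and has norm less than $n+1$.

Let $s<\theta\sigma$ and $v\in K$. By (5), the point $(1-t)p_s+tv$ lies in $I_s\cap K_{n+1}$ for small $t>0$. Thus $C_s$ absorbs $K$ at $p_s$, and Lemma 2.1 gives
$$0<f(z_s,p_s)\le\theta f(z_s,w).$$
By quasimonotonicity, $f(w,z_s)\le0$ for all $s<\theta\sigma$.

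Choose $s_k\to0$ such that $z_{s_k}$ converges weakly to some $z\in K$. Weak lower semicontinuity gives $f(x,z)\le\varepsilon$, and $f(w,z)\le0$ for all $w\in I(a)$. For $w\in I(a)$, the segment $(z,w]$ lies in $I(a)$ by (5). Hence $f(z,w)\ge0$ by Proposition 2.1(iii). Since $I(a)$ is dense in $K$, we conclude that $z\in S(K)$. □

**Theorem 4.2** Let $T$ have convex values. If $S(K)\setminus Z\ne\emptyset$, then (C0) holds, with $y$ independent of $x$. Consequently, $S(K)\neq\emptyset$ if and only if $Z\ne\emptyset$ or (C0) holds.

**Proof.** Let $x_0\in S(K)\setminus Z$. By Proposition 2.1(v), some $x_0^*\in T(x_0)$ satisfies $\langle x_0^*,y-x_0\rangle\ge0$ for all $y\in K$. Since $x_0\notin Z$, there is $a\in K$ with $\langle x_0^*,a-x_0\rangle>0$. For every $x\in I(a)$ we then have $\langle x_0^*,x-x_0\rangle>0$, and so $f(x,x_0)\le0$. Thus (C0) holds with $y=x_0$. The last assertion follows from Theorem 4.1 and the inclusion $Z\subseteq S(K)$. □

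**Example 4.1** We use the map of Example 3.1 of Ref. 3, with its line of multivalued points placed on the boundary. Let $K=\mathbb R\times[0,+\infty)$ and
$$T(p,q)=\{(0,1)\}\quad(q>0),\qquad T(p,0)=\{(t,1):0\le t\le1\}.$$
This map is upper semicontinuous and quasimonotone, and $Z=\emptyset$. Condition (C0) holds with $a=(0,1)$ and $y=0$.

On the other hand, let $x_k=(-k,0)$ and $d=(-1,0)$. Then $f(y,y+d)=0$ for all $y\in K$. For $u=(p,q)\in K$ with $\|u\|<k$, we have $f(x_k,u)\ge p+k+q>0$. So (C3) fails, and with it (C') and (C).

**Example 4.2** Two natural weakenings of (C0) do not give existence.

(i) One cannot impose (C') on $I(a)$ only. Let $K=\mathbb R\times[0,+\infty)$ and $T\equiv(-1,1)$, so that $S(K)=\emptyset$. Every $x=(p,q)$ with $q>0$ admits $y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$. Indeed, move slightly along $\pm(1,1)$ if $p+q\neq0$, and take $y=0$ otherwise.

(ii) One cannot replace $I(a)$ by an arbitrary dense open set. Let $K=\mathbb R^2$ and let $T$ be the subdifferential of $e^{-p}+|q|$, so that $S(K)=\emptyset$. For $x=(p,q)$ with $q\ne0$ and $y=(0,-\operatorname{sign}q)$, we have $f(x,y)=pe^{-p}-1-|q|<0$.

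## 5 Coercivity Conditions for Bounded Solution Sets

We add a dual condition, of the type considered for pseudomonotone maps in Ref. 2:

(C2) $\ \exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ with $f(y,x)>0$.

By quasimonotonicity, (C2) implies (C). When $S(K)$ is bounded, we write
$$r_0=\sup\{\|z\|:z\in S(K)\},$$
with the convention $r_0=d(0,K)$ if $S(K)=\emptyset$.

**Theorem 5.1** The following statements are equivalent:

(a) condition (C1) holds;

(b) $S(K)$ is bounded, and at least one of (C), (C'), (C0), (C2), (C3) holds;

(c) $S(K)$ is a bounded collective Minty solution;

(d) $S(K)\ne\emptyset$, and $S(C)=S(K)$ for some closed, bounded, convex set $C\subseteq K$ that contains $N_\eta(S(K))$ for some $\eta>0$.

If they hold, then all five conditions in (b) hold, and
$$\forall x\in K\setminus S(K),\ \forall\theta>0,\ \exists y\in N_\theta(S(K)):\quad f(x,y)<0. \tag{7}$$
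In particular, any real number greater than $r_0$ can serve as $n$ in (C1).

**Proof.** Condition (C1) implies $S(K)\subseteq K_n$, as well as (C), (C'), (C0) and (C3). So (a) implies (b). Each condition in (b) implies (C0) or (C3), so (b) implies (c) by Theorem 4.1.

By Lemma 2.2, (c) implies (7). For $r>r_0$ we have $N_{r-r_0}(S(K))\subseteq K_r$. Hence (7) gives (C1) with $r$ in place of $n$, and also $S(K_r)=S(K)$. Thus (c) implies (a) and (d). By Theorem 3.1, (d) implies (c).

It remains to derive (C2) from (C1). Let $n\ge1$ be as in (C1). Suppose that some $x\in K\setminus K_{4n}$ satisfies $f(y,x)\le0$ for all $y\in K_{4n}$. Put $\lambda=3n/\|x\|\in(0,1)$, and take
$$u\in S\big((1-\lambda)K_n+\lambda x\big).$$
Then $2n\le\|u\|\le4n$, so $f(u,x)\le0$. For every $y\in K_n$,
$$0\le f\big(u,(1-\lambda)y+\lambda x\big)\le(1-\lambda)f(u,y).$$
This contradicts (C1) at $u$. Hence (C2) holds with $4n$ in place of $n$. □

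The set $C$ in (d) may be an arbitrarily thin enlargement of $\overline{\mathrm{co}}\,S(K)$. So, for a nonempty bounded solution set, coercivity at infinity is decided by the values of $T$ near that convex hull. Taking balls for $C$, we obtain the following alternative.

**Corollary 5.1** Let $S(K)$ be bounded. Exactly one of the following occurs:

(i) (C1) holds, and $S(K_r)=S(K)$ for every $r>r_0$;

(ii) (C1) fails, and $S(K_r)$ contains a point of norm $r$ for every $r>r_0$.

If $S(K)\setminus Z\ne\emptyset$, then (i) occurs.

**Proof.** The case in which (C1) holds was treated in the preceding proof. Suppose that (C1) fails, and let $r>r_0$. Then $S(K)$ is a proper subset of $S(K_r)$. This follows from Theorem 5.1 if $S(K)\ne\emptyset$, and from Proposition 2.1(iv) otherwise. By Lemma 2.1, the additional points have norm $r$. For the last assertion, apply Theorem 3.2 with $D=\overline{\mathrm{co}}\,S(K)$, and then Theorem 5.1. □

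The last assertion is Theorem 4.1 of Ref. 3 without convexity of the values. The next example shows that Theorem 5.1 also covers coercive problems having neither a nontrivial solution nor a Minty solution. In it, no single point $y$ can serve in (C), even for large $x$ only.

**Example 5.1** Let $K=\mathbb R^2$, $v_\theta=(-\sin\theta,\cos\theta)$, and
$$\varphi_x(\theta)=\langle v_\theta,x\rangle-\sin3\theta,\qquad\text{so that}\quad\varphi_x(\theta+\pi)=-\varphi_x(\theta).$$
Let $x=\|x\|(\cos\alpha,\sin\alpha)$ with $\|x\|\ge4$. Then $\varphi_x(\theta)=\|x\|\sin(\alpha-\theta)-\sin3\theta$. Modulo $\pi$, all zeros of $\varphi_x$ lie in the interval $J$ given by $|\theta-\alpha|\le\arcsin(1/\|x\|)$.

On $J$ we have $\varphi_x'\le-\sqrt{15}+3<0$. Also, $\varphi_x$ is nonnegative at the left endpoint of $J$ and nonpositive at the right one. So $J$ contains exactly one zero $\theta(x)$. It depends continuously on $x$ modulo $2\pi$, and $\varphi_x(\theta)$ has the sign of $\sin(\theta(x)-\theta)$. Define the continuous map
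$$T(x)=(\|x\|-4)\,v_{\theta(x)}\quad(\|x\|\ge4),\qquad T(x)=0\quad(\|x\|<4).$$

For $\|x\|>4$ and any $y$,
$$f(x,y)=(\|x\|-4)\,\varphi_y(\theta(x)).$$
If also $\|y\|>4$, this has the sign of $\sin(\theta(y)-\theta(x))$, which is reversed when $x$ and $y$ are interchanged. Hence $T$ is quasimonotone. We have $S(K)=Z=K_4$, and (C1) holds with $n=4$ and $y=-2v_{\theta(x)}$.

Now fix any $y\in\mathbb R^2$. The function $\varphi_y$ is not identically zero, so $\varphi_y(\theta_0)>0$ for some $\theta_0$. For every $t>4$, the point
$$x=t(\cos\theta_0,\sin\theta_0)+(\sin3\theta_0)\,v_{\theta_0}$$
satisfies $\theta(x)=\theta_0$, and therefore $f(x,y)>0$.

In finite dimensions, Theorem 5.1 gives a quasimonotone counterpart of the recession criterion of Ref. 1. Let $K^\infty$ denote the recession cone of $K$.

**Corollary 5.2** Let $X$ be finite-dimensional. Then (C1) holds if and only if $S(K)$ is bounded and no nonzero $d\in K^\infty$ satisfies $\langle y^*,d\rangle\le0$ for all $y\in K$ and $y^*\in T(y)$.

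**Proof.** If there is no such $d$, then (C3) holds vacuously, and Theorem 5.1 applies. Conversely, let (C1) hold with $n\ge1$, and suppose that such a $d$ exists, with $\|d\|=1$. Take $u\in S(K_n+3nd)$. Then $\|u\|\ge2n$, and $f(u,y)\ge f(u,y+3nd)\ge0$ for all $y\in K_n$. This contradicts (C1). □

The next result shows that, for upper semicontinuous convex-valued maps in finite dimensions, (C1) is minimal even in the presence of nodes: a bounded solution set without (C1) can be destroyed by an arbitrarily small perturbation. The perturbed maps are not required to be quasimonotone.

**Corollary 5.3** Let $X$ be finite-dimensional, let $T$ be upper semicontinuous with convex values, and let $S(K)$ be bounded.

(i) If (C1) holds, then the VIP is solvable for every upper semicontinuous map $T'$ with nonempty compact convex values that agrees with $T$ outside a bounded set.

(ii) If (C1) fails, then there are $r>0$ and $u^*\in X^*$ such that, for every $\varepsilon>0$, the VIP has no solution for
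$$T_\varepsilon(y)=T(y)+\varepsilon\max\{r-\|y\|,0\}\,u^*.$$

**Proof.** (i) Take $r>n$ so large that $T'=T$ outside $K_r^-$. By the standard existence result based on Kakutani's theorem, the VIP for $T'$ on $K_r$ has a solution. By (C1), its norm is less than $r$. The proof of Lemma 2.1, which uses only convexity, shows that it is a solution on $K$.

(ii) Let $r>r_0$. By Corollary 5.1, there is $u\in S(K_r)\setminus S(K)$. Take $u^*\in T(u)$ as in Proposition 2.1(v) for the set $K_r$. The proof of Lemma 2.1, applied to $\langle u^*,\cdot-u\rangle$, gives $\langle u^*,y-u\rangle>0$ for $y\in K_r^-$. For such $y$, quasimonotonicity gives $\langle y^*,u-y\rangle\le0$ for all $y^*\in T(y)$. Thus every element of $T_\varepsilon(y)$ is negative at $u-y$, and $y$ is not a solution. Outside $K_r^-$ we have $T_\varepsilon=T$, and $T$ has no solution there. □

**Remark 5.1** The implication (b) ⇒ (a) of Theorem 5.1 fails in every nonreflexive Banach space. By James's theorem, some $c\in X^*$ does not attain its norm. For $K=X$ and $T\equiv c$, condition (C') holds and $S(K)=\emptyset$, while (C1) fails.

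**Remark 5.2** The proofs of Theorems 3.1, 4.1 and 5.1, and of the equivalences in Theorem 3.2, use only properties (i)-(iv) of Proposition 2.1. These results therefore hold for the equilibrium problem defined by any real bifunction $f$ on $K\times K$ with those four properties.

## 6 Exceptional Families of Elements

Let $X$ be a Hilbert space and $K$ a closed convex cone with dual cone $K^*$. Call $x\in K$ an *exceptional element* if there are $x^*\in T(x)$ and $\mu>0$ such that
$$x^*+\mu x\in K^*,\qquad\langle x^*+\mu x,x\rangle=0. \tag{8}$$
An *exceptional family* is a family $(x_r)_{r>0}$ of exceptional elements with $\|x_r\|\to\infty$ as $r\to\infty$ (Refs. 3, 14).

By Proposition 5.1 of Ref. 3, an exceptional family rules out Minty solutions. The converse is false, as Example 5.1 and the theorem below show. For bounded solution sets, collective Minty solutions give an equivalence.

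**Theorem 6.1** Let $K$ be a closed convex cone in a Hilbert space, let $T$ have convex values, and let $S(K)$ be bounded. The following statements are equivalent:

(a) $T$ has an exceptional family;

(b) $T$ has an exceptional element of norm greater than $r_0$;

(c) for every $r>r_0$, $T$ has an exceptional element of norm $r$;

(d) $S(K)$ is not a collective Minty solution.

**Proof.** We first note, as in Theorem 5.1 of Ref. 3, that a point $x\in K$ of norm $r>r_0$ is exceptional if and only if $x\in S(K_r)$. Indeed, (8) gives, for $y\in K_r$,
$$\langle x^*,y-x\rangle=\langle x^*+\mu x,y\rangle+\mu\big(r^2-\langle x,y\rangle\big)\ge0 .$$

Conversely, let $x\in S(K_r)$. By Proposition 2.1(v), $x$ minimizes some $x^*\in T(x)$ on $K_r$. The constraint $\|y\|^2\le r^2$ satisfies the Slater condition at $0\in K$. Hence there is $\mu\ge0$ with $\langle x^*+\mu x,y-x\rangle\ge0$ for all $y\in K$. Since $K$ is a cone, this is (8). Moreover $\mu>0$, because $x\notin S(K)$.

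By Corollary 5.1, each of (b) and (c) is therefore equivalent to the failure of (C1). By Theorem 5.1, so is (d). Finally, (c) implies (a) after reindexing, and (a) implies (b). □
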